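\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand\sG{\mathcal G}
\newcommand\sH{\mathcal H}
\newcommand\sL{\mathcal L}
\newcommand\sP{\mathcal P}
\newcommand\sQ{\mathcal Q}
\newcommand\sU{\mathcal U}
\newcommand\sZ{\mathcal Z}
\newcommand\Reg{\mathrm{Reg}}
\newcommand\fwd{\mathrm{fwd}}
\newcommand\E{\mathbb E}
\newcommand\step[1]{\medskip\par\noindent\textit{#1} ---}

\title{The Shifting Regret of\\ Hierarchical Partitioning Forecasters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hierarchical Partitioning Forecaster (HPF) runs one online learner on every segment of a tree.
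Mattern (2023) proved regret $O(k\log T)$ against a fixed partition with $k$ segments and conjectured that shifting guarantees of the learners carry over to the whole forecaster.
We determine to what extent they do.
Let the competitor use partitions $\sP_1,\dots,\sP_m$ in succession and let every learner have shifting regret $B$ per piece.
For every such schedule and all large $T$, the best regret bound that follows is, up to an absolute constant,
$\min\{T,\,B\sum_i|\sP_i\vee\dots\vee\sP_m|\}$, where $\vee$ is the common refinement.
So each shift is charged for all segments that will be needed later.
With $k$ segments per partition this can be of order $m^2kB$ instead of $mkB$.
The extra factor occurs for a standard learner:
Switching with a learned rate has shifting regret of optimal order, yet it gives the HPF regret $\Omega(m^2k\log\frac T{m^2k})$ for $k\gtrsim\log m$, which is linear after $O(\sqrt{T/k})$ shifts.
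Finally, we characterize the learners that avoid this.
For exp-concave losses, a learner on the leaves permits regret $O(\sum_i|\sP_i|\log T)$ if and only if its regret is logarithmic on every time interval.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Many sequential predictors split the feature space recursively, keep a simple model for every part and mix predictions along the resulting tree \cite{ctw,helmbold,cts,kuzborskij}.
Mattern \cite{mattern} casts this design as a meta-algorithm, the Hierarchical Partitioning Forecaster (HPF).
Every segment of the tree has its own online learner, which sees only the rounds that fall into that segment.
The guarantees of the learners then add up to a guarantee against every Constant Partitioning Forecaster (CPF), that is, against a fixed partition with a fixed forecaster per segment.
For linear forecasters and exp-concave losses the regret against $k$ segments is $O(k\log T)$.

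The conclusion of \cite{mattern} proposes to improve this result by plugging in stronger learners.
In particular, it conjectures that shifting guarantees of the learners yield a guarantee against CPFs that change over time.
For $m$ phases with $k$ segments each, the natural target is $O(mk\log T)$, the static bound once per phase.
One can reach it by mixing restarted copies of the entire forecaster \cite{hazanseshadhri,gyorgy,ptw}.
We ask what the local guarantees achieve by themselves.

For a single learner there are two standard guarantees under change.
\emph{Shifting regret} \cite{herbster} compares the total loss with that of a piecewise constant competitor.
\emph{Interval regret}, also called adaptive regret \cite{hazanseshadhri,adamskiy,daniely}, compares the loss on each time interval with that of a fixed competitor.
It is known that an interval guarantee implies a shifting guarantee and that the converse can fail \cite[Section~V-B]{koolen}.
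The same reference points out that interval regret does not capture the benefit of learning the switching rate, as done in \cite{willems,volf,vovk,monteleoni}.
Recently, Wang, Zhao and Zhou \cite{wang} studied which dynamic regret bounds can be deduced from interval guarantees alone; our Section~\ref{sec:meta} is similar in spirit.
These comparisons concern one learner in isolation.
We know of no earlier result on how much shifting regret is lost when learners are composed, and of none that derives an interval guarantee from a shifting guarantee of the composition.

The effect we study is easy to describe.
A learner that follows some shifts at little cost builds up credit, which a shifting guarantee allows it to spend later.
A shift on a coarse segment counts once for the competitor, but every learner below that segment sees it and earns the credit.
When the competitor later moves to a fine partition, all of these learners can spend.

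\paragraph{Outline and Contribution.}
Section~\ref{sec:notation} fixes the setting.
For a competitor that uses partitions $\sP_1,\dots,\sP_m$ in succession let
\begin{equation}\label{eq:complexities}
K:=\sum_{i=1}^m|\sP_i|
\qquad\text{and}\qquad
\Gamma:=\sum_{i=1}^m|\sP_i\vee\sP_{i+1}\vee\dots\vee\sP_m|,
\end{equation}
where $\vee$ is the common refinement.
We have $K\leq\Gamma\leq mK\leq K^2$.

First, in Section~\ref{sec:meta}, we settle the conjecture quantitatively.
If the learners have shifting regret $B$ per piece, then the HPF has regret at most $2\Gamma B$ (Theorem~\ref{thm:upper}).
This is tight up to an absolute constant for \emph{every} tree and \emph{every} sequence of partitions, until it meets the trivial bound $T$ (Theorem~\ref{thm:lower}).
So the conjecture holds, but with $\Gamma$ in place of $K$.

Second, in Section~\ref{sec:switching}, we show that the worst case occurs for Switching with a learned rate.
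Using it on the leaves forces regret $\Omega(m^2k\log\frac T{m^2k})$ and $\Omega(K^2\log\frac T{K^2})$, whatever the other learners do (Theorem~\ref{thm:switching}).
With the fixed rate $1/t$ the same algorithm has a weaker shifting guarantee, but gives regret $O(K\log T)$.

Third, in Section~\ref{sec:necessity}, we prove a converse for arbitrary leaf learners.
If the HPF has regret $O(K\log T)$, then its leaf learner has logarithmic interval regret (Theorem~\ref{thm:amplify}).
For exp-concave losses this condition is also sufficient (Corollary~\ref{cor:iff}).

Section~\ref{sec:conclusion} discusses limitations.

\section{Basic Notation and Definitions}
\label{sec:notation}

\paragraph{Segments and Partitions.}
Let $\log$ denote the natural logarithm.
As in the grid example of \cite[Section~4.4]{mattern}, a feature vector consists of a \emph{location} $z\in\sZ$, which selects the segments, and a \emph{regressor} $u\in\sU$, which the forecasters use.
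We take $\sZ$ to be infinite.

A \emph{hierarchical partition} $\sH$ is a finite rooted tree of non-empty subsets of $\sZ$, called \emph{segments}.
The root is $\sZ$.
Every inner node is the disjoint union of at least two children and is called \emph{divisible}; leaves are \emph{indivisible}.
In a \emph{quad-tree of depth $d$} all inner nodes have four children and all leaves have depth $d$.
A partition $\sP$ of $\sZ$ is \emph{induced} if $\sP\subseteq\sH$.
Every segment is then either \emph{above} $\sP$ (a union of two or more members), \emph{on} $\sP$ (a member) or \emph{below} $\sP$ (a proper subset of a member).
At most $|\sP|-1$ segments are above $\sP$.

\paragraph{Learners, HPF and Shifting CPF.}
Forecasts lie in $[0,1]$.
We fix a set $\sL$ of loss functions on $[0,1]$ and a set $\sG$ of competing forecasters $\sU\to[0,1]$.
The next definition is the meta-algorithm of \cite{mattern} with the blending rule of its Section~4.2, except that $g$ need not be linear.

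\begin{dfn}
A \emph{learner} is a deterministic rule that commits to a forecaster, based on its earlier inputs, and then receives its next input.
On an indivisible segment the forecaster is a map $g:\sU\to[0,1]$ and an input is a triple $(z,u,\ell)$ with $\ell\in\sL$.
On a divisible segment an input also contains a forecast $p\in[0,1]$, and the forecaster has the form
\begin{equation}\label{eq:blend}
f(u,p)=(1-v)\,g(u)+v\,p,\qquad v\in[0,1],\quad g:\sU\to[0,1].
\end{equation}
An \emph{HPF} has one learner on each segment of $\sH$.
In round $t$ exactly the segments $S\ni z_t$ receive $(z_t,u_t,\ell_t)$ and evaluate their forecaster to obtain $h^S_t$.
A divisible segment takes for $p$ the forecast of its child that contains $z_t$.
The HPF forecasts $h_t^\sZ$.
\end{dfn}

\noindent
Learners may use past locations, but a forecaster does not see the current one.
Otherwise the root could run any algorithm and the tree would play no role.

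\begin{dfn}
A \emph{schedule} is a sequence $\sP_1,\dots,\sP_m$ of induced partitions; its \emph{size} is the number $K$ in \eqref{eq:complexities}.
A \emph{shifting CPF} with this schedule splits the rounds into $m$ consecutive non-empty \emph{phases} and has a forecaster $g_{i,S}\in\sG$ for each $i$ and $S\in\sP_i$.
In phase $i$ it forecasts $g_{i,S}(u_t)$, where $z_t\in S\in\sP_i$.
We write $\Reg$ for the total loss of the HPF minus that of the shifting CPF.
\end{dfn}

\paragraph{Local Guarantees.}
Following \cite[Assumption~1]{mattern}, the \emph{local competitors} of a learner are the members of $\sG$ and, on a divisible segment, also the forecaster $\fwd(u,p):=p$.

\begin{dfn}
Consider a learner and all input sequences of length at most $n$.
Its \emph{shifting regret} $R(j,n)$ is the supremum of its regret on the whole sequence against sequences of local competitors with at most $j$ constant pieces.
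Its \emph{interval regret} $A(n)$ is the supremum of its regret on an interval of the sequence against one local competitor.
\end{dfn}

\noindent
Clearly $R(j,n)\leq jA(n)$.
Note that a bound on $R(j,n)$ applies to every prefix of an input sequence.

\paragraph{Technical Constraints.}
For a \emph{label} $y\in\{0,1\}$ let
\[
\ell^y(p):=-\log\bigl(1-\tfrac12|p-y|\bigr).
\]
Up to an additive constant this is the log loss of assigning probability $(1+p)/3$ to label $1$.
It is $1$-Lipschitz.
It is also $1$-exp-concave, since $e^{-\ell^y}$ is affine.
We have
\begin{equation}\label{eq:loss}
\tfrac12|p-y|\leq\ell^y(p)\leq|p-y|\log2,
\qquad\text{hence}\qquad
\ell^0(p)+\ell^1(p)\geq\tfrac12 .
\end{equation}
Our lower bounds use the following assumption.

\begin{asm}\label{asm}
The set $\sG$ contains all constants in $[0,1]$, every loss in $\sL$ is $1$-Lipschitz, and $\ell^0,\ell^1\in\sL$.
\end{asm}

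\noindent
For instance, $\sG$ may consist of the linear forecasters with weights in $[0,1]$ on regressors from a probability simplex.
A \emph{round at $z$ with label $y$} has location $z$, loss $\ell^y$ and a regressor $u_0$ that we fix once and for all.
On such rounds every member of $\sG$ acts as a constant.

\section{Shifting Regret of the Meta-Algorithm}
\label{sec:meta}

\subsection{Upper Bound}

\paragraph{Overview.}
Fix a schedule.
Let $\sQ_i:=\sP_i\vee\dots\vee\sP_m$, which is the induced partition formed by the inclusion-minimal members of $\sP_i\cup\dots\cup\sP_m$.
For a segment $S$ let $J_S:=\{i:S\in\sQ_i\}$, so that $\Gamma=\sum_{S\in\sH}|J_S|$.
Both bounds of this section rest on the fact that the $\sQ_i$ only get coarser.

\begin{lem}[Three Stages]\label{lem:stages}
As $i$ increases, a segment $S$ is first above $\sQ_i$, then on $\sQ_i$ and then below $\sQ_i$, where each of these stages may be empty.
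If $J_S\neq\emptyset$ and $i=\max J_S$, then $S\in\sP_i$.
\end{lem}
\begin{proof}
The first claim holds since $\sQ_i$ refines $\sQ_{i+1}$.
If $S\in\sQ_i\setminus\sP_i$, then $S$ belongs to $\sP_{i+1}\cup\dots\cup\sP_m$ and is minimal there, so $i+1\in J_S$.
\end{proof}

\noindent
The next theorem adapts the telescoping argument of \cite[Lemma~2]{mattern}.
Part~(i) is routine and serves as the point of comparison.

\begin{thm}[Upper Bounds]\label{thm:upper}
Consider an HPF, at most $T$ rounds and a shifting CPF.
\begin{enumerate}[label=(\roman*)]
\item If all learners satisfy $A(T)\leq B$, then $\Reg\leq2KB$.
\item If all learners satisfy $R(j,T)\leq jB$ for all $j$, then $\Reg\leq2\Gamma B$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), note that phase $i$ is an interval of the rounds of each learner.
On this interval compare every segment above $\sP_i$ with $\fwd$ and every $S\in\sP_i$ with $g_{i,S}$.
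The loss of $\fwd$ is the total loss of the children.
So these at most $2|\sP_i|-1$ regrets sum to the regret of the HPF in phase $i$.

For (ii), consider the rounds with $z_t\in S$ in those phases $i$ in which $S$ is above or on $\sQ_i$.
Let $D(S)$ be the loss of $h^S$ minus the loss of the shifting CPF on these rounds.
By Lemma~\ref{lem:stages} they form a prefix of the rounds of $S$.
We compare the learner of $S$ with $\fwd$ while $S$ is above $\sQ_i$.
In a phase $i\in J_S$ we compare it with $g_{i,S'}$, where $S\subseteq S'\in\sP_i$.
A child of $S$ is above or on $\sQ_i$ exactly if $S$ is above $\sQ_i$.
Hence
\[
D(S)\leq\sum_{N\text{ child of }S}D(N)+B\bigl(|J_S|+\mathbf 1[S\text{ is above }\sQ_1]\bigr).
\]
Summing over the tree gives $\Reg=D(\sZ)\leq B(\Gamma+|\sQ_1|-1)\leq2\Gamma B$.
\end{proof}

\subsection{Lower Bound}

\paragraph{Overview.}
Part~(ii) looks wasteful, since it treats a segment as present in the competitor long before it is used.
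We now show that it cannot be improved for any schedule.
All we require is that the local guarantee is attainable.
For linear forecasters in fixed dimension and exp-concave losses it is, with $B=O(\log T)$; see \cite{hazanseshadhri} and Lemma~\ref{lem:local}.

\begin{thm}[Every Schedule]\label{thm:lower}
Let Assumption~\ref{asm} hold and let $B\geq1$.
Suppose that for both types of segments some learner satisfies $R(j,T)\leq jB$ for all $j$.
Fix any hierarchical partition and any schedule with $4\Gamma\leq T$.
Then there are an HPF whose learners satisfy $R(j,T)\leq3jB$ for all $j$, a sequence of at most $T$ rounds, and a shifting CPF with this schedule and loss zero, such that
\[
\Reg\geq\tfrac1{128}\min\{\Gamma B,\,T\}.
\]
\end{thm}
\begin{proof}
Let $b:=\lfloor\min\{B,T/(4\Gamma)\}\rfloor\geq1$.
Choose a location $z(S)$ in each indivisible segment $S$ and let every divisible segment inherit the location of one of its children.
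Then for all segments $N$ and $S$,
\begin{equation}\label{eq:anchor}
z(S)\in N\subseteq S\quad\text{implies}\quad z(N)=z(S).
\end{equation}
For $S\neq\sZ$ also fix a location $z'(S)$ in a sibling of $S$.

\step{The competitor.}
Every $g_{i,S}$ will be the constant $0$ or $1$.
Let $y_i(z)$ be the resulting forecast at $z$ in phase $i$ and let $y_0(z):=0$.
We say that $S$ \emph{flips} in phase $i$ if $i\in J_S$ and $y_i(z(S))\neq y_{i-1}(z(S))$.
Let $\phi_S$ be the number of flips of $S$.
We call $S$ \emph{exposed} if $J_S\neq\emptyset$ and either $S=\sZ$ or $y_i(z'(S))\neq y_i(z(S))$ for $i=\max J_S$.

Let the $g_{i,S}$ be independent fair bits, so that $\E\phi_S=|J_S|/2$.
For $S\neq\sZ$ and $i=\max J_S$ we have $S\in\sP_i$ by Lemma~\ref{lem:stages}.
Thus $y_i(z'(S))$ is independent of $y_1(z(S)),\dots,y_m(z(S))$, and given these bits $S$ is exposed with probability $\frac12$.
Taking expectations, we can fix the bits such that
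\begin{equation}\label{eq:flips}
\sum_{S\text{ exposed}}\phi_S\geq\frac14\sum_S|J_S|=\frac\Gamma4 .
\end{equation}

\step{The script.}
We now prescribe the rounds together with the forecasts of all segments.
A round at $z$ in phase $i$ has label $y_i(z)$, so the competitor has loss zero.
A segment \emph{errs} if it issues the forecast that has loss exactly $\frac14$, which exists since $\log2>\frac14$.
Unless we say that it errs, a segment forecasts the label and has loss zero.
Phase $i$ consists of three parts, in this order:
\begin{enumerate}
\item For each $S$ that flips in phase $i$, a \emph{saving block} of $b$ rounds at $z(S)$.
In these rounds all segments $N$ with $z(S)\in N\subsetneq S$ err.
\item For each exposed $S$ with $\max J_S=i$, a \emph{spending block} of $b\phi_S$ rounds at $z(S)$.
In these rounds all segments $N\supseteq S$ err.
If $S\neq\sZ$, each of these rounds is directly followed by a \emph{partner} round at $z'(S)$, which has the opposite label.
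\item One more round at an arbitrary location.
\end{enumerate}
There are at most $3b\Gamma+m\leq4b\Gamma\leq T$ rounds.
The root errs $b\phi_S$ times for each exposed $S$, so by \eqref{eq:flips} its loss is at least
\[
\frac{b\Gamma}{16}\geq\frac\Gamma{32}\min\Bigl\{B,\frac T{4\Gamma}\Bigr\}\geq\frac1{128}\min\{\Gamma B,T\}.
\]

The saving blocks at any fixed location $z$ alternate in label.
Indeed, let $z=z(S)$ with $S\in\sQ_i$.
For $i'\leq i$ the member $N$ of $\sQ_{i'}$ that contains $z$ lies in $S$, so $z(N)=z$ by \eqref{eq:anchor}.
Thus up to phase $i$ there is a saving block at $z$ exactly when the label at $z$ changes.

\step{The script has small shifting regret.}
Fix a segment $N$, a prefix of its scripted rounds and a sequence of local competitors with at most $j$ pieces.
We bound the regret separately on the three stages of Lemma~\ref{lem:stages}, each of which meets at most $j$ pieces.
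Rounds in which $N$ does not err contribute at most zero.

\step{Case 1: $N$ is above $\sQ_i$.}
Here $N$ errs only in spending blocks of segments $S\subsetneq N$.
Its child errs as well, so the regret against $\fwd$ is at most zero.
The partner rounds also fall into $N$.
By \eqref{eq:loss} a constant loses at least $\frac12$ on a round and its partner, whereas $N$ loses $\frac14$.
A piece cuts off at most one partner, so the regret is at most $\frac14$ per piece.

\step{Case 2: $N$ is on $\sQ_i$.}
Here $N$ errs only in its own spending block, at total cost at most $b\phi_N/4$.
If the prefix does not reach that block, the regret is at most zero.
Otherwise it contains all $\phi_N$ saving blocks of $N$.
Group them into at least $(\phi_N-1)/2$ pairs of successive blocks.
On all but at most $j-1$ pairs a single local competitor is in force.
It loses at least $b/2$ on the pair: a constant by \eqref{eq:loss}, and $\fwd$ because the child errs in all $2b$ rounds.
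So the regret on this stage is at most
\[
\frac{b\phi_N}4-\frac b2\Bigl(\frac{\phi_N-1}2-(j-1)\Bigr)\leq\frac{jb}2 .
\]

\step{Case 3: $N$ is below $\sQ_i$.}
Here $N$ errs exactly in the saving blocks that fall into $N$, and by \eqref{eq:anchor} these are all at $z(N)$.
If $N$ is divisible its child errs as well, so the regret against $\fwd$ is at most zero.
Suppose a piece contains $a_y$ erring rounds with label $y$.
The blocks alternate, so $|a_0-a_1|\leq b$.
By \eqref{eq:loss} the regret against a constant on this piece is at most $\frac14(a_0+a_1)-\frac12\min\{a_0,a_1\}\leq\frac b4$.

\medskip\noindent
In total the regret on the prefix is at most $j(\frac14+\frac b2+\frac b4)\leq jb$.

\step{The learners.}
The learner of $N$ holds its part of the script in its initial state.
It commits to the scripted forecast, as a constant, as long as all its earlier inputs agree with the script.
After the first deviating input, or after the end of the script, it starts a fresh copy of the learner from the hypothesis.
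The deviating round adds regret at most $1$, by the Lipschitz condition.
Hence $R(j,T)\leq jb+1+jB\leq3jB$.
On our sequence no input deviates, so the HPF follows the script.
\end{proof}

\noindent
Under Assumption~\ref{asm} we always have $\Reg\leq T$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} match.
Unlike $K$, the quantity $\Gamma$ depends on the direction of time.
Take $m-1$ copies of $\{\sZ\}$ followed by one partition with $k$ segments.
Then $K=m-1+k$ and $\Gamma=mk$, while the reversed schedule has $\Gamma=K$.

\section{Switching with a Learned Rate}
\label{sec:switching}

\paragraph{Overview.}
The learners of Theorem~\ref{thm:lower} waste their credit on purpose.
We now show that a classical learner wastes it too, and that the segments higher up cannot make up for it.
In this section $\sG$ is the set of constants in $[0,1]$, that is, of linear forecasters with one constant regressor, and $\sL$ is the set of $1$-Lipschitz, $1$-exp-concave losses.

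\subsection{Two Sequential Learners}

Let $\nu$ be the following distribution on local competitors.
On an indivisible segment it is uniform on $[0,1]$.
On a divisible segment it gives mass $\frac12$ to $\fwd$ and spreads the rest uniformly over $[0,1]$.
Draw $\theta_1\sim\nu$.
In round $t\geq2$ redraw $\theta_t\sim\nu$ with probability $\alpha_t$, and otherwise keep $\theta_t=\theta_{t-1}$.
Let $w_t$ be $e^{-L}$, where $L$ is the total loss of $\theta_1,\dots,\theta_t$ on the first $t$ inputs, and let $Z_t:=\E w_t$.
In its $t$-th round \emph{Switching} commits to the forecaster
\[
f_t:=\E[w_{t-1}\theta_t]\,/\,Z_{t-1}.
\]
This is a constant or of the form \eqref{eq:blend}.
By Jensen's inequality its forecast $h_t$ satisfies
\begin{equation}\label{eq:jensen}
\ell_t(h_t)\leq\log(Z_{t-1}/Z_t),\qquad\text{with equality if }\ell_t\in\{\ell^0,\ell^1\}.
\end{equation}
We consider two well-known choices of the rates.
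\begin{itemize}
\item \emph{Learned rate} \cite{willems,volf,vovk,monteleoni}: $\alpha_t=\alpha$ for all $t$, where $\alpha$ is drawn once from a prior on $[0,1]$.
The prior is uniform unless stated otherwise.
\item \emph{Decaying rate} \cite{hazanseshadhri,adamskiy}: $\alpha_t=1/t$.
\end{itemize}
Their guarantees are standard; Appendix~\ref{app} gives proofs.

\begin{lem}[Local Guarantees]\label{lem:local}
With the learned rate, $R(j,n)\leq j\,(3+2\log\frac nj)$ for $1\leq j\leq n$.
With the decaying rate, $A(n)\leq2\log(2n)$.
\end{lem}

\noindent
The first bound has optimal order for $j\ll n$, since learning one Bernoulli parameter from $n/j$ rounds already costs about $\frac12\log\frac nj$ \cite{rissanen}.
For $j\geq3$ it is smaller than the shifting bound $2j\log(2n)$ that the second one implies.

\subsection{Analysis}

\paragraph{Technical Lemmas.}
We first show that after many shifts the learned rate stays too high for a long time.

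\begin{lem}[Slow Recovery]\label{lem:recovery}
Let $\mu\geq1$ and $b\geq80$ be integers and let $y\in\{0,1\}$.
Run Switching with the learned rate and any prior on an indivisible segment.
Give it the labels $(0^b1^b)^\mu$, followed by $\mu2^b$ rounds with label $y$.
Its loss on these last $\mu2^b$ rounds is at least
\[
\mu b\log\tfrac{16}9-R(2\mu,2\mu b).
\]
For the uniform prior this is at least $\mu b/4$.
\end{lem}
\begin{proof}
Let $n$ be the total number of rounds and let $\rho:=(9/16)^b$.
We bound the expected factors of $w_n$, each conditional on $\alpha$ and on the earlier $\theta_t$.
During one word $0^b1^b$ the state $\theta_t$ changes with probability at most $2b\alpha$.
If it stays at $\theta$, the word contributes the factor $\bigl((1-\frac\theta2)\frac{1+\theta}2\bigr)^b\leq\rho$.
So each word contributes at most $\rho+2b\alpha$ in expectation.
In each of the last rounds a redrawn state has expected factor $\frac34$, so the round contributes at most $1-\frac\alpha4$.
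We get
\[
Z_n\leq\sup_\alpha\,(\rho+2b\alpha)^\mu\Bigl(1-\frac\alpha4\Bigr)^{\mu2^b}
\stackrel{\text{(a)}}\leq\sup_\alpha\,\rho^\mu\exp\Bigl(\mu\alpha\Bigl(\frac{2b}\rho-\frac{2^b}4\Bigr)\Bigr)
\stackrel{\text{(b)}}\leq\rho^\mu,
\]
where we used (a) $1+x\leq e^x$ and (b) $8b\leq(9/8)^b$ for $b\geq80$.
By \eqref{eq:jensen} the total loss is $-\log Z_n\geq\mu b\log\frac{16}9$.
The loss on the first $2\mu b$ rounds is at most $R(2\mu,2\mu b)$, since a competitor with $2\mu$ pieces has loss zero there.
For the uniform prior Lemma~\ref{lem:local} gives $R(2\mu,2\mu b)\leq\mu(6+4\log b)\leq0.3\,\mu b$, and $\log\frac{16}9>0.57$.
\end{proof}

\noindent
Next, we show that an ancestor can override a child only by giving up its ability to tell two locations apart.
This lemma holds for every HPF.

\begin{lem}[Limits of Blending]\label{lem:blend}
Fix the past rounds and a divisible segment $N$.
There is a number $\lambda_N\in[0,1]$, determined by the past, such that the following holds for the next round.
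\begin{enumerate}[label=(\roman*)]
\item If its location lies in a child $S$ of $N$, then $|h^\sZ-h^S|\leq1-\lambda_N$.
\item Let $z_0,z_1\in N$.
Let $\delta_y$ be the distance from $y$ of the forecast that the child containing $z_y$ would issue at $(z_y,u_0)$.
Then for some $y\in\{0,1\}$ a round at $z_y$ with label $y$ gives the HPF loss at least $\frac14\max\{1-\lambda_N,\delta_0,\delta_1\}$.
\end{enumerate}
\end{lem}
\begin{proof}
The forecasters of $N$ and of its ancestors are determined by the past.
Let $\lambda=\lambda_N$ be the product of their weights $v$ in \eqref{eq:blend}.
For a fixed regressor their composition is $p\mapsto c+\lambda p$ with $0\leq c\leq1-\lambda$.
This gives (i).
For (ii), the distances of the two possible forecasts of the HPF from their labels sum to
\[
(c+\lambda\delta_0)+\bigl(1-c-\lambda(1-\delta_1)\bigr)=1-\lambda+\lambda(\delta_0+\delta_1)\geq\max\{1-\lambda,\delta_0,\delta_1\}.
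\]
Choose the larger distance and apply \eqref{eq:loss}.
\end{proof}

\paragraph{Total Loss.}
We now let all leaves see the same shifts and then use them one after the other.

\begin{thm}[Quadratic Regret]\label{thm:switching}
There are absolute constants $c,C>0$ with the following property.
In each case below there is a quad-tree on which the stated bound holds for every HPF that runs Switching with the learned rate on its indivisible segments, for some sequence of at most $T$ rounds and some shifting CPF with loss zero.
\begin{enumerate}[label=(\roman*)]
\item Let $m\geq3$, $k\geq\max\{8,3\log_2m\}$ and $T\geq Cm^2k$.
With at most $m$ phases and at most $k$ segments per phase,
\[
\Reg\geq c\,m^2k\log\frac T{m^2k}.
\]
\item Let $K\geq12$ and $T\geq CK^2$.
With a schedule of size at most $K$,
\[
\Reg\geq c\,K^2\log\frac T{K^2}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $d\geq0$, $d'\geq1$, $\mu\geq1$ and $b\geq80$ be integers.
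Take the quad-tree of depth $d+d'$ and group its leaves into pairs $(S_0,S_1)$ of siblings.

\step{Coarse phases.}
The first $2\mu$ phases have partition $\{\sZ\}$, and the competitor forecasts $0,1,0,1,\dots$ in turn.
In each of them every leaf receives $b$ rounds labelled with that forecast.
Afterwards every leaf has seen $(0^b1^b)^\mu$.

\step{Fine phases.}
There is one further phase for each segment $N$ of depth $d$.
Its partition consists of the $4^{d'}$ leaves in $N$ and the $3d$ siblings of $N$ and of its ancestors.
For each pair $(S_0,S_1)$ in $N$ the competitor forecasts $y$ on $S_y$.
We treat these pairs in turn.
Fix $z_y\in S_y$ and repeatedly play the round that Lemma~\ref{lem:blend}(ii) provides for the parent of the pair, until one of the two leaves has received $\mu2^b$ such rounds.
In a round at $z_y$ the HPF loses at least $\delta_y/4$, and by \eqref{eq:loss} the leaf $S_y$ loses at most $\delta_y\log2$.
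So the HPF loses at least a third of what the leaf loses.
By Lemma~\ref{lem:recovery} it loses at least $\mu b/12$ per pair.

\step{Parameters.}
The competitor has loss zero, there are at most $2\cdot4^{d+d'}\mu2^b$ rounds, and
\[
\Reg\geq4^{d+d'}\mu b/24 .
\]
Let $C:=2^{80}$.
For (i), let $\mu=4^d$ be the largest power of $4$ not above $m/3$, let $4^{d'}$ be the largest power of $4$ not above $k/2$, and let $b=\lfloor\log_2\frac T{m^2k}\rfloor$.
There are $3\mu\leq m$ phases, each with at most $3d+4^{d'}\leq k$ segments.
For (ii), let $d=0$, let $\mu=4^{d'}$ be the largest power of $4$ not above $K/3$, and let $b=\lfloor\log_2\frac T{K^2}\rfloor$.
The schedule has size $3\mu\leq K$.
In both cases there are at most $T$ rounds, and the bound follows since each rounding loses at most a factor $4$.
\end{proof}

\noindent
If all segments use the learned rate, Theorem~\ref{thm:upper}(ii) gives $\Reg\leq2\Gamma(3+2\log T)$, where $\Gamma\leq m^2k$ and $\Gamma\leq K^2$.
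So for this HPF both bounds are tight up to a constant once $T\geq(m^2k)^2$ and $T\geq K^4$, respectively.
At the other end, for $T=CK^2$, the regret is linear in $T$ against a competitor of size $O(\sqrt T)$ and loss zero.
With the decaying rate on all segments, Theorem~\ref{thm:upper}(i) gives regret $O(\sqrt T\log T)$ against every competitor of that size.

A different prior on $\alpha$ does not help, because the bound of Lemma~\ref{lem:recovery} grows as the shifting guarantee improves.
For any fixed prior with $R(j,n)=O(j\log(2n))$ it is at least $\mu b/4$ once $b$ exceeds a constant multiple of $\log(2\mu)$.
Hence Theorem~\ref{thm:switching} holds for such a prior once $T$ exceeds a suitable power of $mk$ or $K$.

\section{Necessity of Interval Guarantees}
\label{sec:necessity}

\paragraph{Overview.}
The failure above is not particular to Switching.
We now show that one bad interval of any leaf learner can be multiplied by the number of leaves, while the competitor pays only once for the rounds that lead up to it.
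Let Assumption~\ref{asm} hold.
We call a learner $L$ for indivisible segments \emph{location-blind} if it ignores the locations in its inputs.
An HPF is \emph{built on $L$} if every indivisible segment runs a copy of $L$; its other learners are arbitrary.

\begin{thm}[Amplification]\label{thm:amplify}
Let $L$ be location-blind, let $0<W<A(n)$ and let $q$ be a power of $4$.
For every HPF built on $L$ over the quad-tree with $4q$ leaves, there are a sequence of at most $9qn$ rounds and a shifting CPF of size at most $n+4q$ with $\Reg\geq qW/2$.
\end{thm}
\begin{proof}
There are inputs $(u_s,\ell_s)$ for $s=1,\dots,n'$ with $n'\leq n$, an interval $I$ that ends at $n'$, and $g\in\sG$ such that $L$ has regret at least $W$ against $g$ on $I$.
Remove from $I$ a (possibly empty) prefix on which this regret is smallest.
The regret on $I$ remains at least $W$, and it is now non-negative on every prefix of $I$.
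Let $\varepsilon:=W/(2n)$.

\step{The sequence.}
There are $q$ parents of leaves.
For each such parent $N$ fix three children $S_*,S_0,S_1$ and a location in each.
For $s=1,\dots,n'$, and for each $N$ in turn, do the following:
\begin{enumerate}
\item If $s\in I$, then as long as $1-\lambda_N>\varepsilon$, play the round that Lemma~\ref{lem:blend}(ii) provides for the locations in $S_0$ and $S_1$.
We call it a \emph{test}.
\item Play regressor $u_s$ and loss $\ell_s$ at the location in $S_*$.
We call this a \emph{replay}.
\end{enumerate}
End the sequence early as soon as $8qn$ tests have been played.
So there are at most $9qn$ rounds.
Each $S_*$ receives a prefix of the chosen inputs and issues the same forecasts as $L$.

\step{The competitor.}
Each $s\notin I$ forms one phase, with partition $\{\sZ\}$ and a constant that minimizes $\ell_s$.
All $s\in I$ together form the last phase, whose partition consists of all leaves.
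It uses $g$ on each $S_*$ and the constant $y$ on each $S_y$.
The size is at most $n+4q$.

\step{The regret.}
A replay with $s\notin I$ has non-negative regret.
In a replay with $s\in I$ we have $1-\lambda_N\leq\varepsilon$.
By Lemma~\ref{lem:blend}(i) and the Lipschitz condition, the regret of the HPF in that round is at least that of $L$ against $g$ minus $\varepsilon$.
A test has regret at least $\varepsilon/4$.
If the sequence does not end early, we get $\Reg\geq qW-qn\varepsilon=qW/2$.
Otherwise each $S_*$ has seen a prefix of $I$, and we get $\Reg\geq8qn\cdot\frac\varepsilon4-qn\varepsilon=qW/2$.
\end{proof}

\begin{cor}[Characterization]\label{cor:iff}
Let Assumption~\ref{asm} hold and let all losses be $\eta$-exp-concave.
For a location-blind learner $L$ the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $A(n)=O(\log(2n))$.
\item There is a constant $C$ such that over every hierarchical partition some HPF built on $L$ has $\Reg\leq CK\log(2T)$ for all $T$, all sequences of $T$ rounds and all shifting CPFs.
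\end{enumerate}
\end{cor}
\begin{proof}
Assume (ii) and apply Theorem~\ref{thm:amplify} with $n\leq q<4n$.
We get $qW/2\leq5Cq\log(72n^2)$ for all $0<W<A(n)$, so $A(n)\leq10C\log(72n^2)$.

Assume (i).
On each divisible segment mix a copy of $L$ with $\fwd$ by Switching with the decaying rate.
By Appendix~\ref{app} this learner has interval regret at most $A(n)+\eta^{-1}\log(2n)$.
Now apply Theorem~\ref{thm:upper}(i).
\end{proof}

\noindent
Necessity uses neither exp-concavity nor the logarithmic rate.
For any non-decreasing function $B$, a guarantee $\Reg\leq K\cdot B(T)$ on all quad-trees forces $A(n)\leq10B(36n^2)$.

\section{Conclusion}
\label{sec:conclusion}

We determined how far the regret bound of \cite{mattern} extends to shifting competitors.
Shifting guarantees of the learners do carry over to the HPF, but each phase is charged for the common refinement of all partitions still to come, and no better bound follows for any schedule.
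In the worst case this squares the size of the competitor, and Switching with a learned rate attains that case.
For exp-concave losses, a leaf learner permits the bound $O(K\log T)$ exactly if its interval regret is logarithmic.
So learners for an HPF should be chosen by their interval regret, even when only shifting regret matters for the HPF as a whole.

Our results have limits that suggest further work.
The learners of Theorem~\ref{thm:lower} depend on the schedule.
For Switching with a learned rate we found the worst case over schedules, with very large constants, but not the regret for each schedule.
Corollary~\ref{cor:iff} characterizes the learners on indivisible segments, and we do not know the exact condition for divisible ones.
Finally, like \cite{mattern} we considered deterministic learners only.

\appendix
\section{Guarantees for Switching}
\label{app}

We prove Lemma~\ref{lem:local} and the bound used in Corollary~\ref{cor:iff}.
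The arguments are standard \cite{hak,koolen,adamskiy}.

\paragraph{One Piece.}
Consider $r$ consecutive inputs and let $L(f)$ be the loss of a local competitor $f$ on them.
We claim
\begin{equation}\label{eq:piece}
\E_{\theta\sim\nu}\,e^{-L(\theta)}\geq\frac{e^{-L(f)}}{2(r+1)} .
\end{equation}
For $f=\fwd$ this is clear.
For a constant $f$ and $\theta$ uniform on $[0,1]$, write $\theta=\tau f+(1-\tau)a$, where $a\in\{0,1\}$ is the endpoint on the same side of $f$ as $\theta$.
Then $\tau$ is uniform on $[0,1]$, and $e^{-\ell(\theta)}\geq\tau e^{-\ell(f)}$ by exp-concavity.
The claim follows from $\E\tau^r=1/(r+1)$.

\paragraph{Learned Rate.}
Consider $n$ inputs and a competitor with $j$ pieces of lengths $n_1,\dots,n_j$.
The state is redrawn exactly at the $j-1$ boundaries with probability
\[
\int_0^1\alpha^{j-1}(1-\alpha)^{n-j}\,d\alpha=\Bigl(j\binom nj\Bigr)^{-1}.
\]
By \eqref{eq:jensen} and \eqref{eq:piece} the regret is at most
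\[
\log\Bigl(j\binom nj\Bigr)+\sum_{i=1}^j\log\bigl(2(n_i+1)\bigr)
\leq\frac j2+j\log\frac{en}j+j\log\frac{4n}j
\leq j\Bigl(3+2\log\frac nj\Bigr).
\]
The right-hand side increases in $n$, and in $j$ for $j\leq n$.
So it also covers shorter sequences and fewer pieces.

\paragraph{Decaying Rate.}
Consider the interval from $s$ to $t\leq n$.
Independently of $\theta_1,\dots,\theta_{s-1}$, the state is drawn afresh in round $s$ and not redrawn up to round $t$ with probability
\[
\frac1s\prod_{r=s+1}^t\Bigl(1-\frac1r\Bigr)=\frac1t .
\]
By \eqref{eq:piece} we have $Z_t/Z_{s-1}\geq e^{-L(f)}/(2n(n+1))$, where $L(f)$ is the loss of $f$ on the interval.
So \eqref{eq:jensen} gives $A(n)\leq\log(2n(n+1))\leq2\log(2n)$.

For Corollary~\ref{cor:iff}, multiply all losses by $\eta$ and let $\nu$ be uniform on two states: $\fwd$, and the current forecaster of a given learner.
The resulting forecaster has the form \eqref{eq:blend}.
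Now \eqref{eq:piece} holds with denominator $2$, so the regret on any interval against either state is at most $\eta^{-1}\log(2n)$.

\end{document}
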